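# A SHORT PROOF OF A CORRECTED STRONG CONVERGENCE THEOREM FOR SPLIT EQUILIBRIUM AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

Abass, Ogbuisi and Mewomo stated a strong convergence theorem for an algorithm that needs no operator norm and seeks a common solution of a split equilibrium problem and a fixed point problem for countably many quasi-nonexpansive multi-valued mappings $T_i$ in a real Hilbert space. Their proof uses two properties that are missing from the statement: each $T_i$ is demiclosed at the origin, and $T_ip=\{p\}$ at each common solution $p$. We show that the theorem is false if either property is omitted. Assuming both, we give a short proof that imposes no further restriction. It rests on one inequality and needs no preliminary bound on the iterates, no division into cases and no auxiliary lemma on real sequences.

**Keywords:** split equilibrium problem; quasi-nonexpansive multi-valued mapping; viscosity iteration; strong convergence.

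**MSC:** 47H09, 47J25.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. We write $CB(C)$ for the family of its nonempty closed bounded subsets, $K(C)$ for the family of its nonempty compact subsets, and $\mathcal H$ for the Hausdorff metric. For $T:C\to CB(C)$, put $\operatorname{Fix}(T)=\{p\in C:p\in Tp\}$.

**Definition 1.1.** A mapping $T:C\to CB(C)$ is

(i) *nonexpansive* if $\mathcal H(Tx,Ty)\le\|x-y\|$ for all $x,y\in C$;

(ii) *quasi-nonexpansive* if this inequality holds for all $x\in C$ and $y\in\operatorname{Fix}(T)$;

(iii) *demiclosed at the origin* if $v_k\in C$, $v_k\rightharpoonup p$ and $\operatorname{dist}(v_k,Tv_k)\to0$ imply $p\in Tp$.

**Definition 1.2.** A bounded linear operator $D$ on $H$ is *strongly positive with coefficient* $\bar\tau>0$ if $\langle Dx,x\rangle\ge\bar\tau\|x\|^2$ for all $x\in H$.

The equilibrium problem of Blum and Oettli [2] for $F:C\times C\to\mathbb R$ asks for a point of
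$$EP(F)=\{p\in C:F(p,v)\ge0\text{ for all }v\in C\}.$$
The usual assumptions are that, for all $x,y,z\in C$:

(L1) $F(x,x)=0$;

(L2) $F(x,y)+F(y,x)\le0$;

(L3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(L4) $F(x,\cdot)$ is convex and lower semicontinuous.

Given bifunctions $F_1$ on $C\subset H_1$ and $F_2$ on $Q\subset H_2$ and a bounded linear operator $A:H_1\to H_2$, the split equilibrium problem asks for a point of
$$\Theta=\{p\in EP(F_1):Ap\in EP(F_2)\}.$$
Kazmi and Rizvi [6] and Suantai et al. [12] studied this problem together with fixed point constraints. Abass, Ogbuisi and Mewomo [1] combined the viscosity step of Marino and Xu [10] with a step size that does not involve $\|A\|$. Their Theorem 3.1 asserts strong convergence to a point of $\Gamma=\Theta\cap\bigcap_i\operatorname{Fix}(T_i)$ for quasi-nonexpansive mappings $T_i:C\to K(C)$. Godwin, Mewomo and Alakoya [5] later treated multiple output sets and demicontractive mappings.

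**As printed, the theorem of [1] is false.** Its proof relies on two conditions that do not follow from its hypotheses:

**(E)** $T_ip=\{p\}$ for every $p\in\Gamma$ and every $i$;

**(D)** every $T_i$ is demiclosed at the origin.

Condition (E) is used in inequality (24) of [1]. Condition (D) is taken from Lemma 2.7 of [1], which does not hold for general quasi-nonexpansive mappings. The need to assume demiclosedness for such mappings is well known; see, for example, [7, Section 2]. In Section 4.2 we show that neither condition can be omitted, and that (E) is even implied by the conclusion asserted in [1]. We therefore prove the theorem with (E) and (D) stated explicitly. We add nothing else, and we drop three assumptions of [1]: compactness of the values of $T_i$, upper semicontinuity of $F_2$, and the bound $\gamma_n<2\mu$.

The difficulty in such theorems is that the distance from the iterates to the solution need not decrease. The proof in [1] meets it with Xu's lemma [14] and two cases in the manner of Maingé [9]. Abstract convergence theorems for single-valued operators are also available [3]. The shortest arguments known to us follow one of two routes. The first uses the lemma of Saejung and Yotkaew [11], which absorbs the two cases; see [7, Theorem 2.3]. The second, which we recall from Wang and Xu [13], keeps the residual divided by the viscosity parameter in the error term of Xu's lemma and examines the upper limit of that term. Both routes begin by proving that the iterates are bounded, which for the present algorithm requires a norm estimate for $I-\gamma_nD$. Both end with a lemma on real sequences.

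We borrow the division of the residual from the second route, and we read the update as a hybrid steepest descent step in the sense of Yamada [15]. The estimates in Section 2 and in Steps 1 and 2 below are standard, and we prove them in full. The simplification is in Step 3. We look only at the indices where a fixed one-step contraction estimate fails. At those indices a single inequality, (10), gives boundedness, vanishing residuals and a contradiction. The boundedness induction, the estimate for $I-\gamma_nD$ and the sequence lemmas all become unnecessary.

## 2. PRELIMINARIES

Let $F$ satisfy (L1)–(L4). For $r>0$ and $w\in H$ there is exactly one $u\in C$ such that
$$F(u,v)+\frac1r\langle v-u,u-w\rangle\ge0\quad\text{for all }v\in C\tag{1}$$
(see [2, 4]). It is denoted by $T_r^Fw$. This existence result serves only to define the algorithm; the proof uses nothing about $T_r^F$ except (1).

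**Lemma 2.1.** *Let $F$ satisfy (L1)–(L4).*

*(a) $EP(F)=\{p\in C:F(v,p)\le0\text{ for all }v\in C\}$, and this set is closed and convex.*

*(b) If $u=T_r^Fw$ and $p\in EP(F)$, then $\langle p-u,u-w\rangle\ge0$.*

*(c) If $u_k=T_{r_k}^Fw_k$, $\liminf r_k>0$, $u_k-w_k\to0$ and $u_k\rightharpoonup p$, then $p\in EP(F)$.*

*Proof.* (a) This is Minty's argument. The inclusion $\subset$ follows from (L2). Conversely, let $p$ belong to the right side, let $v\in C$, and put $v_t=tv+(1-t)p$ for $0<t<1$. Then
$$0=F(v_t,v_t)\le tF(v_t,v)+(1-t)F(v_t,p)\le tF(v_t,v),$$
so $F(p,v)\ge0$ by (L3). The right side is closed and convex by (L4).

(b) Take $v=p$ in (1) and use $F(u,p)\le0$.

(c) By (L2) and (1), $F(v,u_k)\le r_k^{-1}\langle v-u_k,u_k-w_k\rangle\to0$ for each $v\in C$. Since $C$ is weakly closed and $F(v,\cdot)$ is weakly lower semicontinuous, $p\in C$ and $F(v,p)\le0$. Now apply (a). ∎

## 3. MAIN RESULT

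**Theorem 3.1.** *Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex subsets of real Hilbert spaces, and let $A:H_1\to H_2$ be bounded and linear. Let $F_1:C\times C\to\mathbb R$ and $F_2:Q\times Q\to\mathbb R$ satisfy (L1)–(L4). Let $T_i:C\to CB(C)$, $i\ge1$, be quasi-nonexpansive. Assume that $\Gamma=\Theta\cap\bigcap_i\operatorname{Fix}(T_i)\ne\emptyset$ and that (E) and (D) hold. Let $D$ be a strongly positive bounded linear operator on $H_1$ with coefficient $\bar\tau$, let $f:H_1\to H_1$ be a contraction with coefficient $\mu\in(0,1)$, and let $0<\tau<\bar\tau/\mu$. Starting from any $x_1\in H_1$, put $e_n=(T_{r_n}^{F_2}-I)Ax_n$ and*
$$\begin{cases}u_n=T_{r_n}^{F_1}(x_n+\xi_nA^*e_n),\\[2pt] y_n=\lambda_0u_n+\sum_{i\ge1}\lambda_iz_n^i,\qquad z_n^i\in T_iu_n,\\[2pt] x_{n+1}=\gamma_n\tau f(x_n)+(I-\gamma_nD)y_n,\end{cases}\tag{2}$$
*where*

*(i) $\gamma_n\in(0,1)$, $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$;*

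*(ii) $r_n>0$ and $\liminf r_n>0$;*

*(iii) $\lambda_i\in(0,1)$ for $i\ge0$, and $\sum_{i\ge0}\lambda_i=1$;*

*(iv) $\xi_n\ge0$, and for some fixed $\varepsilon>0$ we have $\xi_n\ge\varepsilon$ and $\xi_n\|A^*e_n\|^2\le\|e_n\|^2$ whenever $e_n\ne0$.*

*Then $\{x_n\}$ converges strongly to the unique $q\in\Gamma$ satisfying*
$$\langle(D-\tau f)q,\,q-p\rangle\le0\quad\text{for all }p\in\Gamma.\tag{3}$$

Condition (iv) includes the rule of [1], which takes $\varepsilon<\xi_n<\|e_n\|^2/\|A^*e_n\|^2-\varepsilon$ when $e_n\ne0$.

*Proof.* **Step 1: the point $q$.** If $p\in\Gamma$, then (E) and quasi-nonexpansiveness give
$$\|z-p\|\le\|x-p\|\quad\text{for all }i\ge1,\ x\in C,\ z\in T_ix.\tag{4}$$
Conversely, any $p\in\Theta$ satisfying (4) lies in $\Gamma$, as we see by taking $x=p$. Each inequality in (4) defines a closed half-space of points $p$, or all of $H_1$. With Lemma 2.1(a), this shows that $\Gamma$ is closed and convex.

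Put $G=D-\tau f$, $\kappa=\bar\tau-\tau\mu>0$ and $L=\|D\|+\tau\mu$. Then $G$ is $L$-Lipschitz and $\langle Gx-Gy,x-y\rangle\ge\kappa\|x-y\|^2$. Expanding the square shows that $I-\kappa L^{-2}G$ has Lipschitz constant at most $(1-\kappa^2/L^2)^{1/2}<1$. Hence $P_\Gamma(I-\kappa L^{-2}G)$, where $P_\Gamma$ is the metric projection, has exactly one fixed point $q$. Its fixed points are precisely the solutions of (3).

**Step 2: the residual.** Put
$$w_n=x_n+\xi_nA^*e_n,\qquad s_n=\sum_{i\ge1}\lambda_i\|z_n^i-u_n\|^2,\qquad R_n=\|x_n-q\|^2-\|y_n-q\|^2.$$
The series defining $y_n$ and $s_n$ converge by (4).

Lemma 2.1(b) for $F_2$ gives $\langle A^*e_n,x_n-q\rangle\le-\|e_n\|^2$, and (iv) gives $\|w_n-x_n\|^2\le\xi_n\|e_n\|^2$. Therefore
$$\|w_n-q\|^2\le\|x_n-q\|^2-\xi_n\|e_n\|^2.\tag{5}$$
Lemma 2.1(b) for $F_1$ gives
$$\|u_n-q\|^2\le\|w_n-q\|^2-\|u_n-w_n\|^2.\tag{6}$$
By (4), $2\langle z_n^i-u_n,u_n-q\rangle\le-\|z_n^i-u_n\|^2$. Since $y_n-u_n=\sum_{i\ge1}\lambda_i(z_n^i-u_n)$, we get $2\langle y_n-u_n,u_n-q\rangle\le-s_n$, and the Cauchy–Schwarz inequality gives $\|y_n-u_n\|^2\le(1-\lambda_0)s_n$. Therefore
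$$\|y_n-q\|^2\le\|u_n-q\|^2-\lambda_0s_n.\tag{7}$$
Adding (5)–(7), we obtain $R_n\ge\xi_n\|e_n\|^2+\|u_n-w_n\|^2+\lambda_0s_n\ge0$. It follows that

$(*)$ *if $R_n\to0$ and $y_n\rightharpoonup p$ along a subsequence, then $p\in\Gamma$.*

Indeed, along that subsequence $e_n$, $w_n-x_n$, $u_n-w_n$, $y_n-u_n$ and each $z_n^i-u_n$ tend to $0$. Thus $u_n\rightharpoonup p$ and $T_{r_n}^{F_2}Ax_n=Ax_n+e_n\rightharpoonup Ap$. Lemma 2.1(c), applied to $F_1$ and to $F_2$, gives $p\in\Theta$, and (D) gives $p\in T_ip$ for every $i$.

**Step 3: convergence.** Put $a_n=\|x_n-q\|$ and $g=Gq$. We have $x_{n+1}=y_n-\gamma_nv_n$, where
$$v_n=g+D(y_n-q)-\tau\big(f(x_n)-f(q)\big).$$
Since $\|y_n-q\|^2=a_n^2-R_n\le a_n^2$,
$$\|v_n\|\le\|g\|+La_n,\qquad\langle v_n,y_n-q\rangle\ge\langle g,y_n-q\rangle+\kappa a_n^2-\bar\tau R_n.$$
Expanding $\|y_n-q-\gamma_nv_n\|^2$ now gives
$$a_{n+1}^2\le(1-2\kappa\gamma_n)a_n^2-(1-2\bar\tau\gamma_n)R_n+2\gamma_n\langle g,q-y_n\rangle+\gamma_n^2(\|g\|+La_n)^2.\tag{8}$$

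Fix $\eta>0$. We claim that, for all large $n$,
$$a_{n+1}^2-\eta\le(1-\kappa\gamma_n)(a_n^2-\eta).\tag{9}$$
Suppose instead that (9) fails on an infinite set $J$. Comparing with (8) and dividing by $\gamma_n$, we find that for $n\in J$
$$\kappa\eta+\kappa a_n^2+\Big(\frac1{\gamma_n}-2\bar\tau\Big)R_n<2\langle g,q-y_n\rangle+\gamma_n(\|g\|+La_n)^2.\tag{10}$$
For large $n$, the three terms on the left are nonnegative and the right side is at most $2\|g\|a_n+1+\frac\kappa2a_n^2$. The second term on the left therefore forces $a_n$, and hence $y_n$, to be bounded on $J$. The third term then forces $R_n\to0$ along $J$. By $(*)$, a subsequence of $\{y_n\}_{n\in J}$ converges weakly to some $p\in\Gamma$. Passing to the limit in (10) with only the first term kept on the left, we get
$$\kappa\eta\le2\langle g,q-p\rangle,$$
which contradicts (3). This proves the claim.

Choose $N$ so that (9) holds and $\kappa\gamma_n<1$ for all $n\ge N$. Since $\sum_n\gamma_n=\infty$,
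$$a_{n+1}^2-\eta\le(a_N^2-\eta)\prod_{k=N}^n(1-\kappa\gamma_k)\longrightarrow0.$$
Thus $\limsup a_n^2\le\eta$ for every $\eta>0$, and $x_n\to q$. ∎

**Corollary 3.1.** *If every $T_i:C\to K(C)$ is nonexpansive, then Theorem 3.1 holds with (D) removed from its hypotheses. Condition (E) is still assumed.*

*Proof.* In this case (D) holds automatically, by a classical argument of Lami Dozo [8]. Let $v_k\rightharpoonup p$ and $\operatorname{dist}(v_k,T_iv_k)\to0$. Then $\operatorname{dist}(v_k,T_ip)\le\|v_k-p\|+o(1)$. Since $T_ip$ is compact, there is $b\in T_ip$ such that $\|v_k-b\|\le\|v_k-p\|+o(1)$ along a subsequence. Weak convergence gives $\|v_k-b\|^2=\|v_k-p\|^2+\|p-b\|^2+o(1)$. Hence $b=p$. ∎

## 4. APPLICATION AND EXAMPLES

### 4.1. Split minimization

As in [1], let $\varphi:C\to\mathbb R$ and $\psi:Q\to\mathbb R$ be convex and lower semicontinuous. The bifunctions $F_1(x,y)=\varphi(y)-\varphi(x)$ and $F_2(x,y)=\psi(y)-\psi(x)$ satisfy (L1)–(L4), and
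$$\Theta=\{p\in\operatorname{argmin}_C\varphi:Ap\in\operatorname{argmin}_Q\psi\}.$$
Under the remaining hypotheses of Theorem 3.1, including (E) and (D), the iteration (2) therefore converges strongly to a solution of this split minimization problem that is fixed by every $T_i$.

### 4.2. Neither (E) nor (D) can be omitted

Take $H_1=H_2=C=Q=\mathbb R$, $A=D=I$ and $F_1=F_2=0$. Let $\tau=\bar\tau=r_n=1$, $\mu=\frac12$, $\gamma_n=1/(n+1)$ and $\lambda_i=2^{-i-1}$. Let $f\equiv c$ be constant, and take $T_i=T$ and $z_n^i=z_n$ for all $i$. Then $e_n=0$, $u_n=x_n$, and (2) becomes
$$x_{n+1}=\gamma_nc+(1-\gamma_n)\frac{x_n+z_n}{2},\qquad z_n\in Tx_n.$$
Both examples below satisfy every hypothesis of [1, Theorem 3.1].

**Example 4.1 ((D) holds, (E) fails).** Let $Tx=[0,1]$ for all $x$, and let $c=0$. Then $T$ is nonexpansive, $\Gamma=[0,1]$, and the only solution of (3) is $q=0$. With $x_1=0$ and $z_n=1$, we have $x_n\ge\frac14$ for all $n\ge2$. So $x_n\not\to q$.

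**Example 4.2 ((E) holds, (D) fails).** Let $Tx=\{0\}$ for $x\le1$ and $Tx=\{(x+1)/2\}$ for $x>1$. Then $T$ is quasi-nonexpansive and $\Gamma=\{0\}$. With $c=x_1=2$, induction gives $x_n>1$ for all $n$. So $\{x_n\}$ does not converge to a point of $\Gamma$. The sequence $v_k=1+1/k$ shows that $T$ is also a counterexample to [1, Lemma 2.7].

**Remark 4.1.** Assuming (E) loses nothing. In the setting of [1], suppose that the asserted convergence holds for every contraction $f$ and every choice of the $z_n^i$. Let $p\in\Gamma$ and $z\in T_jp$. Take $f\equiv Dp/\tau$, so that $p$ is the only solution of (3). Choose $z_n^j\in T_ju_n$ nearest to $z$, and for $i\ne j$ choose $z_n^i\in T_iu_n$ nearest to $p$. By quasi-nonexpansiveness, all these distances are at most $\|u_n-p\|$.

Inequalities (5) and (6) hold with $p$ in place of $q$ and do not use (E). So $x_n\to p$ gives $u_n\to p$, and hence $y_n\to p+\lambda_j(z-p)$. On the other hand, $x_{n+1}-y_n=-\gamma_nD(y_n-p)\to0$. Therefore $z=p$, which is (E).
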